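# Tight Asymptotic Guarantees for Seat Allocation with One-Step Upsell in Any Arrival Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Airlines often compute protection levels as if low-fare passengers booked first. Without upsell, the resulting policy is asymptotically optimal even when this assumption is wrong. We determine how much of the guarantee survives when a rejected passenger may make one attempt to buy a higher class. We allow $n$ classes per itinerary and unrestricted fares, and scale demand and capacity up together. The largest fraction of the planned revenue that nested controls can guarantee in every arrival order is then exactly $1/(n-1)$. For general controls that do not see the next passenger's class, it is exactly $\gamma_n$, the worst-case directed cut ratio of weighted acyclic digraphs on $n$ vertices, and a static partitioned allocation attains it. We prove that $\gamma_n=1/4+(\kappa+o(1))n^{-2/3}$, where $\kappa$ is given by a one-dimensional extremal problem and $0.382<\kappa<0.389$. Earlier work determined only the order of the second term. For multinomial logit upsell, the corresponding fraction is $1/4+(1/4+o(1))(\pi/n)^{2/3}$.

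**Key words:** network revenue management, capacity nesting, customer upsell, arrival order, maximum directed cut

## 1 Introduction

An airline controls its seats by opening and closing fare classes. Under nested control, a class is open only if all higher classes on the same itinerary are open. The protection levels that define such a control are usually computed for a low-to-high arrival order, although real booking requests are interleaved.

Pun et al. (2016) add customer upsell to the itinerary-based nesting model of Curry (1990). Without upsell, they show that the nested allocation is no worse than a partitioned one and is asymptotically optimal in every arrival order (their Lemma 2 and Proposition 4). They point out that the argument fails for dependent demand, and they evaluate the policy with upsell by simulating shuffled arrivals. We ask what the best possible extension of their guarantee is.

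The difficulty is that a middle class has two roles. It must be open to receive upsells from below, and closed to send its own passengers upward. The low-to-high order separates these roles in time. In other orders, a control may have to choose between them, and this choice is a directed cut in the graph of upsells.

We make four contributions. Throughout, a rejected passenger makes at most one further request. Revenue fractions refer to the limit in which demand and capacity grow together while the number of classes $n$ stays fixed.

1. We show that the best fraction of the planned revenue that nested controls can guarantee in every order is $1/(n-1)$. Re-optimization does not improve it, and neither do bid prices.
2. We show that the best fraction for general controls is a directed cut ratio $\gamma_n\ge 1/4$, attained by a static partitioned allocation. With upsell, partitioning can therefore beat nesting by a factor of order $n$.
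3. We identify the leading coefficient of $\gamma_n-1/4$ through an extremal problem for positive definite functions, and evaluate it to within two percent. Ai et al. (2024) list the asymptotic value of this ratio as an open problem.
4. For multinomial logit (MNL) upsell, we find the corresponding coefficient in closed form. It is $\pi^{2/3}/4\approx0.536$.

These are worst-case results, and the extremal instances have widely spread fares.

Section 2 describes the model and the benchmark. Section 3 reduces the guarantees to directed cuts, Section 4 evaluates the cut ratios, and Section 5 concludes. The longer proofs are in the appendix.

### 1.1 Literature Review

Curry (1990) and Brumelle and McGill (1993) characterize optimal protection levels for independent demands in low-to-high order. Belobaba and Weatherford (1996) and Gallego et al. (2009) give heuristics that account for upsell. Cooper (2002) proves asymptotic optimality of partitioned allocations, and the guarantee of Pun et al. (2016) builds on his result. We use the same scaling and add upsell.

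One-step substitution also appears in assortment optimization. Feldman et al. (2019) study customers with short preference lists, where lists of length two lead to directed cut problems. Nip et al. (2021) study a single-transition model. Berbeglia and Joret (2020) show that revenue-ordered assortments can lose a factor equal to the number of prices, and our bound for nested controls adapts this type of argument. Gallego and Berbeglia (2021) compare assortments with a clairvoyant seller. Our question differs in having network capacities and an unknown arrival order.

The closest work to Section 4 is combinatorial. Trotter and Winkler (1998) show that among any $n$ events there are two, with $i<j$, such that $\mathbb P[A_i\setminus A_j]\le1/4+o(1)$. By the minimax theorem, the best bound in their problem is $\gamma_n$. Klazar (n.d.) improves the error term to $O(n^{-2/3})$. Alon et al. (2007) study directed cuts in acyclic digraphs, and Ai et al. (2024) treat the weighted case. The latter compute $\gamma_n$ for $n\le11$ and prove $\gamma_n-1/4=\Omega(n^{-2/3})$. The order $n^{-2/3}$ thus follows from earlier work. To our knowledge, neither the leading coefficient nor its existence was known.

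Two of our constructions start from those of Alon et al. (2007) and Ai et al. (2024). Their hard instances put weight on nearby vertices, and we add a varying vertex density. The density is the one-dimensional extremal function for Nash's inequality found by Carlen and Loss (1993). Their random cuts use blocks with a drifting bias, and we correlate the blocks. Our bound on the extremal constant uses Poisson summation in the manner of Cohn and Elkies (2003).

## 2 Overview of the Model

Let $F$ be the set of flights, $I$ the set of itineraries, and $I_f$ the itineraries that use flight $f$. Each itinerary has $n\ge2$ classes with fares $r_{i1}\ge\dots\ge r_{in}>0$. Unused classes may be added to reach this number. In the problem of scale $k$, flight $f$ has $\lfloor kK_f\rfloor$ seats, and product $(i,c)$ has $D^k_{ic}$ passengers, where $\mathbb E|D^k_{ic}/k-d_{ic}|\to0$. For a random quantity, $o(k)$ refers to its expected absolute value.

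A class-$c$ passenger buys class $c$ if it is open. Otherwise, she immediately requests class $c'<c$ on the same itinerary with probability $p_{icc'}$, and leaves with the remaining probability. If her second choice is closed, she leaves. Upsell is *MNL* if

$$p_{icc'}=\frac{v_{ic'}}{v_{i0}+v_{i1}+\dots+v_{i,c-1}},\tag{1}$$

where $v_{ic}\ge0$ is the attractiveness of class $c$ and $v_{i0}>0$ that of the outside option. The denominator printed in Pun et al. (2016) also contains $v_{ic}$. Our guarantees cover that version too, but our matching examples are for (1).

The arrival order may depend on the demands. Second choices are independent of each other and of the arrival sequence. In the *low-to-high* and *high-to-low* orders, the classes book one after another and the airline knows which class is booking. In the *random* order, the passengers are shuffled uniformly.

A *control* chooses the open products before each arrival, subject to capacity. It may randomize and use all past requests. We distinguish three types.

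- A control is *nested* if the open classes on each itinerary always form a set $\{1,\dots,t\}$, possibly empty. This includes protection levels and bid prices, however often they are recomputed.
- A control is *non-reopening* if a closed product stays closed. This includes static nested and static partitioned allocations.
- An *informed* control is also told the next passenger's product in advance. We use it only as a benchmark.

The planning model of Pun et al. (2016) allocates $x_{ic}$ seats to each product and processes the classes from $n$ to $1$. Class $c$ has $x_{ic}+z_{i,c+1}$ seats, where $z_{i,c+1}$ counts the seats left by the lower classes and $z_{i,n+1}=0$. It serves the accumulated upsells first and then its own passengers. We call the optimal value $U_k^*$ the *planned revenue*.

Writing $a_{ic}$ for first-choice sales and $u_{ic}$ for upsold sales, the fluid version of the problem is

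$$
\begin{aligned}
L=\max\ &\sum_{i,c}r_{ic}(a_{ic}+u_{ic})\\
\text{s.t. }&0\le a_{ic}\le d_{ic},\qquad 0\le u_{ic'}\le\sum_{c>c'}p_{icc'}(d_{ic}-a_{ic}),\\
&\sum_{i\in I_f}\sum_c(a_{ic}+u_{ic})\le K_f\qquad\text{for }f\in F.
\end{aligned}\tag{2}
$$

**Lemma 1.** *We have $U^*_k=kL+o(k)$. In every arrival order, no control earns more than $kL+o(k)$ in expectation, and some informed control earns $kL-o(k)$.*

*Proof.* Expected sales satisfy the constraints of (2) in the limit, and an optimal solution of (2) can be followed up to $o(k)$ errors. The details are in Appendix A.1. □

The planned allocation itself has no positive guarantee, even with three classes.

**Example 1.** Take one flight with $3k$ seats, fares $(M,2,1)$ with $M>2$, deterministic demands $(0,k,2k)$, and $p_{32}=p_{21}=1$. The planned revenue is $(M+4)k$. It requires every passenger to upsell successfully, which forces the allocation $(k,2k,0)$. In the high-to-low order, the class-2 passengers find their class open, so nobody requests class 1. The nested allocation earns $4k$, a fraction $4/(M+4)$ of the plan.

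## 3 Guarantees in Any Arrival Order

Consider weights $w_{cc'}\ge0$ for $c>c'$, with total $W>0$. For a set $O$ of open classes, define

$$\operatorname{cut}_w(O)=\sum_{c\notin O,\ c'\in O,\ c>c'}w_{cc'},\qquad \gamma_n=\inf_w\max_O\frac{\operatorname{cut}_w(O)}{W}.$$

Let $\gamma_n^{\rm MNL}$ be the same infimum over *product weights* $w_{cc'}=\alpha_c\beta_{c'}$ with $\alpha,\beta\ge0$. A uniformly random $O$ shows that $\gamma_n^{\rm MNL}\ge\gamma_n\ge1/4$.

**Proposition 1.** *On every network, the following hold.*

*(a) There is a static partitioned allocation whose expected revenue is at least $\gamma_nkL-o(k)$ in every arrival order. With MNL upsell, $\gamma_n$ can be replaced by $\gamma_n^{\rm MNL}$.*

*(b) There is a static nested allocation whose expected revenue is at least $kL/(n-1)-o(k)$ in every arrival order.*

*Proof.* Let $(a,u)$ solve (2), and put $x=a+u$. Each itinerary will use at most $k\sum_cx_{ic}$ seats, so we can treat one itinerary and drop its index. Note that $u_n=0$.

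(a) Put $e_c=d_c-a_c$, and choose $f_{c'}\in[0,1]$ with $u_{c'}=f_{c'}\sum_{c>c'}p_{cc'}e_c$. Define $w_{cc'}=r_{c'}f_{c'}p_{cc'}e_c$. For each $c'<n$, distribute an extra weight $r_{c'}a_{c'}$ over the arcs entering $c'$. The enlarged weights have total $\sum_{c<n}r_cx_c$. No arc enters $n$, so they have a maximum cut with $n\notin O$, and this cut satisfies

$$\sum_{c'\in O}r_{c'}a_{c'}+\operatorname{cut}_w(O)\ge\gamma_n\sum_{c<n}r_cx_c.\tag{3}$$

With MNL upsell, $w_{cc'}$ has the form $\alpha_c\beta_{c'}$. Distributing the extra weight in proportion to $\alpha_c$ preserves this form, so (3) holds with $\gamma_n^{\rm MNL}$. If $\alpha_n=0$, we first make it positive and then let it tend to zero, using that there are finitely many sets $O$.

Allocate $\lfloor kx_c\rfloor$ seats to each class in $O\cup\{n\}$ and none to the others. In any order, every class $c\notin O$ rejects at least $ke_c-o(k)$ of its own passengers. A class $c'\in O$ sells the smaller of its allocation and its number of requests. Both are at least

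$$k\Big(a_{c'}+f_{c'}\sum_{c\notin O,\ c>c'}p_{cc'}e_c\Big)-o(k).$$

Class $n$ sells $kx_n-o(k)$ seats. The claim follows from (3).

(b) The $n-1$ numbers $r_1x_1,\dots,r_{n-2}x_{n-2}$ and $r_{n-1}x_{n-1}+r_nx_n$ sum to the itinerary's fluid revenue. It suffices to secure the largest one.

To secure $r_tx_t$, open $\{1,\dots,t\}$ until $\lfloor kx_t\rfloor$ seats are sold. Class $t$ alone receives at least $kx_t-o(k)$ requests, and every sale pays at least $r_t$.

To secure the last number, offer $\lfloor kx_{n-1}\rfloor+\lfloor kx_n\rfloor$ seats to all classes, with at most $\lfloor kx_n\rfloor$ sold in class $n$. If the seats sell out, the revenue is as required. Otherwise, class $n$ sells $kx_n-o(k)$ seats and every request for class $n-1$ is accepted. There are at least $kx_{n-1}-o(k)$ such requests. □

None of these fractions can be improved.

**Proposition 2.** *For every $n\ge2$ and $\delta>0$, there are single-flight instances with independent Poisson demands and $L>0$ that have the following properties.*

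*(a) Every control in the random order, and every non-reopening control in the high-to-low order, has expected revenue at most $(\gamma_n+\delta)kL+o(k)$.*

*(b) For an instance with MNL upsell, (a) holds with $\gamma_n^{\rm MNL}$ in place of $\gamma_n$.*

*(c) For another instance with MNL upsell, (a) holds for nested controls with $1/(n-1)$ in place of $\gamma_n$.*

*Proof.* Given weights $w$, we first build an instance in which $d_cp_{cc'}r_{c'}=w_{cc'}$ and $R=\sum_cr_cd_c$ is arbitrarily small. For general weights, take

$$r_c=M^{-c},\qquad d_c=\eta M^c,\qquad p_{cc'}=w_{cc'}M^{c'-c}/\eta.$$

Then $R=n\eta$, and the probabilities are valid for large $M$.

For product weights, continuity lets us assume that all $\alpha_c$ and $\beta_c$ are positive. Use (1) with

$$v_0=1,\qquad d_c=v_c=M\alpha_c(v_0+\dots+v_{c-1}),\qquad r_c=\frac{\beta_c}{Mv_c}.$$

Then $d_cp_{cc'}r_{c'}=\alpha_c\beta_{c'}$ and $R=\sum_c\beta_c/M$. Since $v_c\ge M\alpha_cv_{c-1}$, the fares are correctly ordered for large $M$. In both cases, set $K=\sum_cd_c$. Taking $a=0$ in (2) gives $L\ge W$.

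In the random order, the classes of successive passengers are independent given their total number, with probabilities proportional to $d_c$. The open set is independent of the next passenger's class and second choice. Hence the expected revenue is at most

$$k\big(R+\max_O\operatorname{cut}_w(O)\big).\tag{4}$$

In the high-to-low order, let $O$ be the random set of classes that sell at least one upsold ticket. A class in $O$ is open at some time after its own passengers have booked. A non-reopening control must therefore have accepted all of them. Thus every upsell goes from outside $O$ into $O$. The number of class-$c$ passengers with second choice $c'$ is $kd_cp_{cc'}+o(k)$, so the expected revenue is again at most (4), up to $o(k)$. Nearly extremal weights give (a) and (b).

For (c), take the product weights $w_{cc'}=\eta^{c-c'-1}$. The $n-1$ arcs from $c$ to $c-1$ have weight one, and the others have total weight $O(\eta)$. A nested open set cuts at most one unit arc, which settles the random order. In the high-to-low order, an upsell from $c$ to $c-1$ occurs only when classes $c,\dots,n$ are closed. They stay closed, so no later unit arc is used. Taking $\eta$ and $R$ small completes the proof. □

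In the high-to-low order, an unrestricted control is informed and earns $kL-o(k)$. There, the bounds compare non-reopening controls with the true optimum. In the random order, they show that no control can deliver more than the stated fraction of the planned revenue.

## 4 Worst-Case Fractions

We now evaluate $\gamma_n$ and $\gamma_n^{\rm MNL}$ as $n\to\infty$. In this section and its proofs, the vertices are numbered from the lowest fare upward, so arcs go from $i$ to $j>i$. We put $s_i=1$ if vertex $i$ is closed and $s_i=-1$ if it is open. Then

$$4\operatorname{cut}_w=\sum_{i<j}w_{ij}(1+s_i)(1-s_j).\tag{5}$$

### 4.1 General Upsell

A *kernel* is a continuous, even, nonnegative, positive definite function $G$ on $\mathbb R$ that decays at least exponentially and has $G(0)=1$. Define

$$m_0=\int_{\mathbb R} G(t)\,dt,\qquad m_1=\int_{\mathbb R}|t|G(t)\,dt,\qquad \Gamma(G)=\frac{m_1}{m_0^2},\qquad \Gamma=\inf_G\Gamma(G).$$

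**Lemma 2.** *We have $1/3.32\le\Gamma\le\pi^2/32$.*

*Proof.* The upper bound comes from the self-convolution of a cosine arch, and the lower bound from Poisson summation. Appendix A.2 gives both calculations. □

**Lemma 3.** *For every kernel $G$, there are weights on $n$ vertices for which every cut satisfies*

$$4\operatorname{cut}_w/W\le1+(1+o(1))\big(2\pi\Gamma(G)/n\big)^{2/3}.$$

*For $G(t)=e^{-|t|}$, they are product weights.*

*Proof.* We place the vertices on an interval with density proportional to $1+\cos x$ and weight the pairs by a rescaled copy of $G$. Positive definiteness then bounds all cuts at once. The argument is in Appendix A.3. □

**Lemma 4.** *There are random signs $s_1,\dots,s_n$ with*

$$\min_{i<j}\mathbb E[(1+s_i)(1-s_j)]\ge1+(1-o(1))(2\pi\Gamma/n)^{2/3}.$$

*Proof.* Conic duality turns the definition of $\Gamma$ into a covariance matrix. We realize this matrix by correlated blocks of signs whose means follow a tangent curve. The construction is in Appendix A.4. □

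**Proposition 3.** *We have*

$$\gamma_n=\frac14+(\kappa+o(1))\,n^{-2/3},\qquad\text{where }\kappa=\frac{(2\pi\Gamma)^{2/3}}4\in(0.382,\,0.389).$$

*Proof.* Lemma 3 gives the upper bound after taking the infimum over $G$. Lemma 4 and (5) give the lower bound. The interval follows from Lemma 2. □

Ai et al. (2024) define their ratio over all weighted acyclic digraphs whose longest path has $n$ vertices. It equals $\gamma_n$. Indeed, merging vertices by the length of the longest path ending at them gives an $n$-vertex acyclic digraph of the same total weight, and its cuts lift to the original digraph. Conversely, a transitive tournament on $n$ vertices belongs to their class.

### 4.2 Multinomial Logit Upsell

Product weights allow a better cut, which is adapted to the factors $\alpha_i$.

**Lemma 5.** *Uniformly over product weights on $n$ vertices, some cut satisfies*

$$4\operatorname{cut}_w/W\ge1+(1-o(1))(\pi/n)^{2/3}.$$

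*Proof.* We balance the $\alpha$-weights of the open and closed vertices greedily and add a small bias, which is controlled by a potential function. The details are in Appendix A.5. □

**Proposition 4.** *We have*

$$\gamma_n^{\rm MNL}=\frac14+\Big(\frac14+o(1)\Big)\Big(\frac\pi n\Big)^{2/3}.$$

*Proof.* The kernel $e^{-|t|}$ has $m_0=m_1=2$, so $\Gamma(G)=1/2$. Lemmas 3 and 5 therefore match. □

## 5 Conclusion

With one-step upsell and unrestricted fares, the low-to-high assumption is no longer a safe simplification. At fluid scale, nested controls can guarantee only $1/(n-1)$ of the planned revenue across arrival orders. A static partition guarantees at least one quarter, and no control that is blind to the next passenger's class has a better worst case. The MNL structure changes the second-order coefficient but not the limit of one quarter.

We leave three questions open. 1) What is the exact value of $\Gamma$? 2) What are the sharp fractions when the ratio of the highest to the lowest fare is bounded? 3) How do they change when a passenger may make a fixed number of attempts greater than one?

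## 6 Appendix

## A Proofs

### A.1 Lemma 1

*Proof.* Whether a first request is rejected is independent of the passenger's second choice. The expected first-choice and upsold sales, divided by $k$, are therefore feasible for (2) with $d$ replaced by $\mathbb ED^k/k$. This applies to every control, informed or not, and to the planning model. The value of (2) is continuous in $d$, which gives the upper bounds.

Let $(a,u)$ solve (2), and drop the itinerary index. An informed control can accept the first $\lfloor ka_c\rfloor$ passengers of class $c$ and close that class to the rest. It can also accept the first $\lfloor ku_{c'}\rfloor$ upsells into each class $c'$. By the law of large numbers, it earns $kL-o(k)$.

In the planning model, take $x_c=\lfloor k(a_c+u_c)\rfloor$. We show by induction from $c=n$ to $1$ that $z_c=o(k)$ and that class $c$ accepts at most $ka_c+o(k)$ of its own passengers. By the induction hypothesis, the number $\psi_c$ of upsells into $c$ is at least $ku_c-o(k)$. Hence

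$$z_c=(x_c+z_{c+1}-\psi_c-D^k_c)^+=o(k),\qquad (x_c+z_{c+1}-\psi_c)^+\le ka_c+o(k),$$

which completes the induction. Each class sells $x_c+o(k)$ seats, so $U_k^*\ge kL-o(k)$. □

### A.2 Lemma 2

Here and in Appendix A.3, let $\phi(x)=(1+\cos x)/(2\pi)$ on $[-\pi,\pi]$ and $\phi(x)=0$ elsewhere.

*Proof.* For the upper bound, let $g(t)=\cos(\pi t/2)$ on $[-1,1]$, extended by zero, and take $G=g*g$. Then $G(0)=1$ and $m_0=16/\pi^2$. Moreover,

$$m_1=2\int_{-1}^1\Big(\int_{-1}^tg\Big)\Big(\int_t^1g\Big)dt=\frac8{\pi^2}.$$

Thus $\Gamma(G)=\pi^2/32$.

For the lower bound, let $\Lambda(t)=\int\cos(xt/2)\phi(x)\,dx$. This function is positive definite and decreases on $[0,2]$ from $1$ to $1/2$. It vanishes at $2l$ for every integer $l$ with $|l|\ge2$. Since $\int x^2\phi=\pi^2/3-2<4/3$, we also have $\Lambda(t)\ge1-t^2/6$.

Let $\rho$ be the even function with $\rho(t+2)=-\rho(t)$ and $\rho(t)=(1-t)/\Lambda(t)$ on $[0,1]$. It is Lipschitz, and $|\rho|\le1$. We claim that

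$$\rho(t)\Lambda(t)\ge1-|t|\quad\text{for all }t.\tag{6}$$

On $[0,1]$, equality holds. On $[1,2]$, the left side is $(1-t)\Lambda(t)/\Lambda(2-t)\ge1-t$. For $t\ge2$, it is at least $-1$. This proves (6).

The Fourier series $\rho(t)=\sum_jb_j\cos(j\pi t/2)$ runs over odd $j\ge1$ and converges uniformly, with $b_j=2\int_0^1\rho(t)\cos(j\pi t/2)\,dt$. On $[0,1]$, we have $0\le\rho(t)-(1-t)\le(1-t)t^2/5$. Therefore

$$b_1\le\frac8{\pi^2}+\frac25\Big(\frac{32}{\pi^3}-\frac{96}{\pi^4}\Big)<0.83,\qquad b_j\le\frac8{\pi^2j^2}+\frac1{30}<0.83\quad\text{for }j\ge3.$$

For any kernel $G$, the product $f=G\Lambda$ is positive definite, so $\hat f(\omega)=\int f(t)\cos(\omega t)\,dt\ge0$. By (6) and Poisson summation,

$$m_0-m_1\le\int\rho f\le0.83\sum_{j\ge1\text{ odd}}\hat f(j\pi/2)=0.83\sum_{l\in\mathbb Z}(-1)^lf(2l)=0.83\,(1-G(2))\le0.83.$$

Poisson summation is valid here because $\sum_l(-1)^lf(t+2l)$ is continuous and has nonnegative Fourier coefficients. Apply the inequality to the kernel $G(t/\lambda)$ with $\lambda=m_0/(2m_1)$. This gives $m_0^2/(4m_1)\le0.83$, so $\Gamma(G)\ge1/3.32$. □

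### A.3 Lemma 3

*Proof.* Put

$$\epsilon=(2\pi\Gamma(G)/n)^{2/3},\qquad N=\frac{m_1}{m_0\sqrt\epsilon},\qquad G_N(t)=G(Nt).$$

These choices give $1/n=\epsilon m_0/(2\pi N)$. Split $[-\pi,\pi]$ into consecutive intervals $E_1,\dots,E_n$, each of $\phi$-mass $1/n$. For $i<j$, define

$$w_{ij}=\int_{E_i}\int_{E_j}G_N(y-x)\phi(x)\phi(y)\,dy\,dx.$$

For $G(t)=e^{-|t|}$, this factors as $\big(\int_{E_i}e^{Nx}\phi(x)\,dx\big)\big(\int_{E_j}e^{-Ny}\phi(y)\,dy\big)$.

Let $Q(f,h)=\iint G_N(x-y)f(x)h(y)\,dx\,dy$ and $Q(f)=Q(f,f)\ge0$. Since $0\le G\le1$, each square $E_i\times E_i$ contributes at most $1/n^2$ to $Q(\phi)$. Hence

$$0\le Q(\phi)/2-W\le1/(2n).\tag{7}$$

We have $\int\phi^2=3/(4\pi)$ and $\int\phi'^2=1/(4\pi)$. By dominated convergence, $NQ(\phi)\to m_0\int\phi^2$, so

$$W=(1+o(1))\frac{3m_0}{8\pi N}.\tag{8}$$

Given a cut, let $s(x)=s_i$ on $E_i$. The product $(1+s(x))(1-s(y))$ vanishes when $x$ and $y$ lie in the same interval. Expanding (5) as an integral over $x<y$ therefore gives

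$$4\operatorname{cut}_w=\tfrac12Q(\phi)+\int s\phi g-\tfrac12Q(s\phi),\tag{9}$$

where $g(x)=\int_0^\infty G_N(t)\big(\phi(x+t)-\phi(x-t)\big)\,dt$.

We compare $g$ with $G_N*h$ for $h=\sqrt\epsilon\,\phi'$. Let $\Delta_t(x)=\phi'(x+t)+\phi'(x-t)-2\phi'(x)$. The function $\phi'$ is Lipschitz and has bounded second derivative away from $\pm\pi$. Thus $\Delta_t(x)=O(t)$ within distance $t$ of $\pm\pi$, and $\Delta_t(x)=O(t^2)$ elsewhere. Its $L^1[-\pi,\pi]$ norm is $O(t^2)$.

Both $g$ and $G_N*h$ contain the term $(m_1/N^2)\phi'$, because $\sqrt\epsilon\,m_0/N=m_1/N^2$. After it cancels,

$$g-G_N*h=\int_0^\infty G_N(t)\Big(\int_0^t\Delta_\tau\,d\tau-\sqrt\epsilon\,\Delta_t\Big)dt.$$

This function has $L^1[-\pi,\pi]$ norm $O(N^{-4})$. Hence $\int s\phi g=Q(s\phi,h)+O(N^{-4})$, uniformly over cuts.

Using $Q(s\phi-h)\ge0$ and then Young's inequality, we obtain

$$Q(s\phi,h)-\tfrac12Q(s\phi)\le\tfrac12Q(h)\le\frac{m_0}{2N}\int h^2=\frac{\epsilon m_0}{8\pi N}.$$

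Together with (7) and (9), this yields

$$4\operatorname{cut}_w-W\le\frac1{2n}+\frac{\epsilon m_0}{8\pi N}+O(N^{-4})=(1+o(1))\frac{3\epsilon m_0}{8\pi N}.$$

Dividing by (8) proves the lemma. □

### A.4 Lemma 4

*Proof.* Fix a small $\delta>0$, and put $B=1/(4\Gamma\delta)+\delta/3$.

*Step 1: a covariance matrix.* We claim that for every $J$ there is a positive semidefinite $J\times J$ matrix $P$ with

$$P_{ll'}\le R_{ll'}:=B\,\mathbf 1\{l=l'\}+\delta|l-l'|-1\quad\text{for all }l,l'.\tag{10}$$

Consider the cone of sums of a positive semidefinite matrix and a symmetric nonnegative matrix. It is closed, since bounded sums have bounded positive semidefinite parts. Its dual consists of the matrices that are both positive semidefinite and nonnegative. It thus suffices to show $\langle R,M\rangle\ge0$ for every such $M$ of trace one.

Let $g_t=\sum_lM_{l,l+t}$ for $t\in\mathbb Z$, with entries outside the matrix taken as zero. This sequence is even, nonnegative and finitely supported, and $g_0=1$. Also $\sum_tg_te^{\mathrm it\omega}\ge0$, because $M$ is positive semidefinite. The linear interpolation

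$$G(x)=\sum_tg_t\,(1-|x/\delta-t|)^+$$

therefore has a nonnegative Fourier transform and is a kernel. Its moments are $m_0=\delta\sum_tg_t$ and $m_1=\delta^2\sum_t|t|g_t+\delta^2/3$. Since $m_0-m_1\le m_0-\Gamma m_0^2\le1/(4\Gamma)$,

$$\langle R,M\rangle=B-\frac{m_0-m_1+\delta^2/3}{\delta}\ge0.$$

This proves (10). Positive semidefiniteness also gives $|P_{ll'}|\le B-1$.

*Step 2: the signs.* Let $\epsilon\to0$ with $\delta$ fixed. Let $\theta_1>\dots>\theta_J$ be a maximal grid in $[-\pi/2+\delta,\pi/2-\delta]$ with spacing $(1+\delta)\delta\sqrt\epsilon$, so that $J=O(\epsilon^{-1/2})$. Form consecutive blocks of vertices with sizes

$$n_l=\Big\lfloor\frac{\cos^2\theta_l}{\epsilon B}\Big\rfloor-2,$$

which are at least 2 for small $\epsilon$.

Let $Z$ be a uniformly random column of $\sqrt J\,P^{1/2}$, multiplied by an independent fair sign. Then $\mathbb EZ=0$, $\mathbb EZZ^\top=P$, and $|Z_l|\le\sqrt{JB}$. Define

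$$X_l=\sqrt\epsilon\,\big(\tan\theta_l+Z_l/\cos\theta_l\big).$$

Since $|X_l|=O(\epsilon^{1/4})$, these numbers lie in $[-1,1]$ for small $\epsilon$.

Given $Z$, treat the blocks independently. Round $n_lX_l$ at random, without bias, to a neighboring element $S_l$ of $\{-n_l,-n_l+2,\dots,n_l\}$. Choose the signs of block $l$ uniformly among those with sum $S_l$. Each of them has conditional mean $X_l$ given $Z$.

*Step 3: pairs in one block.* Rounding adds variance at most one, so $\mathbb ES_l^2\le n_l^2\,\mathbb EX_l^2+1$. By (10),

$$\mathbb EX_l^2\le\frac{\epsilon B}{\cos^2\theta_l}-\epsilon\le\frac1{n_l+2}-\epsilon.$$

For distinct $i,j$ in block $l$, it follows that

$$\mathbb Es_is_j=\frac{\mathbb ES_l^2-n_l}{n_l(n_l-1)}\le\frac{n_l}{n_l-1}\Big(\frac1{n_l+2}-\epsilon\Big)-\frac1{n_l}\le-\epsilon.$$

The two signs have equal means, so $\mathbb E[(1+s_i)(1-s_j)]\ge1+\epsilon$.

*Step 4: pairs in different blocks.* Let $i$ and $j$ lie in blocks $l<l'$, and put $D=\theta_l-\theta_{l'}\in(0,\pi-2\delta]$. The addition formulas give

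$$\mathbb E[(1+s_i)(1-s_j)]-1-\epsilon=\frac{\sqrt\epsilon\sin D-\epsilon\cos D-\epsilon P_{ll'}}{\cos\theta_l\cos\theta_{l'}}.$$

This is nonnegative if $\sin D\ge\sqrt\epsilon\,(1+P_{ll'})$. Choose $D_0>0$ such that $\sin D\ge D/(1+\delta)$ on $[0,D_0]$. For $D\le D_0$, we have $\sin D\ge\sqrt\epsilon\,\delta|l-l'|$, and (10) applies. For $D>D_0$, the sine is bounded below by a positive constant, while $\sqrt\epsilon\,(1+P_{ll'})\le\sqrt\epsilon\,B\to0$.

*Step 5: counting the vertices.* A Riemann sum gives $\sum_ln_l=(C_\delta+o(1))\epsilon^{-3/2}$, where

$$C_\delta=\frac1{B\delta(1+\delta)}\int_{-\pi/2+\delta}^{\pi/2-\delta}\cos^2\theta\,d\theta.$$

Take $\epsilon=((1-\delta)C_\delta/n)^{2/3}$. For large $n$ there are at least $n$ vertices, and we keep the first $n$. Since $C_\delta\to2\pi\Gamma$ as $\delta\to0$, the lemma follows. □

### A.5 Lemma 5

*Proof.* Fix $\rho\in(0,1)$, and put $\epsilon=(\pi\rho^7/n)^{2/3}$ and $\lambda=\rho^3$. We show that some cut has $4\operatorname{cut}_w\ge(1+\epsilon)W$ once $n$ exceeds a bound that depends only on $\rho$. By continuity, we may assume that all $\alpha_i$ are positive.

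For $j\ge2$, define

$$A_j=\sum_{i<j}\alpha_i,\qquad \tau_j=\frac{\alpha_j}{A_j+\alpha_j},\qquad \zeta_j=\frac1{A_j}\sum_{i<j}\alpha_is_i.$$

Then $\zeta_{j+1}=(1-\tau_j)\zeta_j+\tau_js_j$. Also $W=\sum_{j\ge2}A_j\beta_j$, and (5) becomes

$$4\operatorname{cut}_w=\sum_{j\ge2}A_j\beta_j(1+\zeta_j)(1-s_j).$$

It suffices to find random signs with $\mathbb E[(1+\zeta_j)(1-s_j)]\ge1+\epsilon$ for every $j\ge2$.

*Step 1: the signs.* Start from $y_2=0$. Let $\sigma_j=-1$ if $y_j\ge0$ and $\sigma_j=1$ otherwise, and put $y_{j+1}=(1-\tau_j)y_j+\tau_j\sigma_j$. Write $b_j=|y_j|\le1$.

Let $s_1=1$, and let $\chi$ be a fair sign. Given $\chi$, choose $s_2,\dots,s_n$ independently with means $\nu_j+\rho\sigma_j\chi$. The numbers $\nu_j=O(\sqrt\epsilon)$ are chosen below, so these means lie in $[-1,1]$ for large $n$. Then $\mathbb E[\zeta_j\mid\chi]=\mu_j+\rho y_j\chi$, where $\mu_2=1$ and $\mu_{j+1}=(1-\tau_j)\mu_j+\tau_j\nu_j$. Hence

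$$\mathbb E[(1+\zeta_j)(1-s_j)]=(1+\mu_j)(1-\nu_j)+\rho^2b_j.\tag{11}$$

*Step 2: the bias.* Let $T=\rho\pi/2$. Since $\int_{\mathbb R}(1+\xi^2)^{-2}d\xi=\pi/2>T$, the equation $\xi'=-(1+\xi^2)^2$ has a bounded solution on $[0,T]$. Fix one and put

$$\xi_j=\xi(jT/n),\qquad h_j=\epsilon(1+\xi_j^2)/\rho,\qquad H=\max_jh_j=O(\epsilon).$$

Uniformly in $j<n$, we have $\sqrt\epsilon\,(\xi_j-\xi_{j+1})=(1+o(1))\sqrt\epsilon\,(T/n)(1+\xi_j^2)^2$. The ratio of this quantity to $h_j^2/(2\lambda)$ tends to $1/\rho$. For large $n$, therefore,

$$\sqrt\epsilon\,\xi_j-\frac{h_j^2}{2\lambda}\ge\sqrt\epsilon\,\xi_{j+1}.\tag{12}$$

Define the even function

$$\Psi(y)=\max_{|q|\le H}\Big(qy-\frac{q^2}{2\lambda}\Big).$$

It satisfies $0\le\Psi(y)\le\min\{H|y|,\lambda y^2/2\}$. Now set

$$\ell_j=\sqrt\epsilon\,\xi_j-\Psi(b_j),\qquad q_j=\min\{\lambda b_j-h_j,\,H\},\qquad \nu_j=\ell_j+(1+b_j)q_j.$$

Then $|q_j|\le H$ and $\nu_j=O(\sqrt\epsilon)$, as required.

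*Step 3: the invariant $\mu_j\ge\ell_j$.* It holds for $j=2$. Suppose that it holds for some $j<n$, and put $y=b_j-\tau_j(1+b_j)$, so that $|y|=b_{j+1}$. Then

$$\mu_{j+1}\ge\ell_j+q_j(b_j-y),\qquad \Psi(b_{j+1})\ge q_jy-\frac{q_j^2}{2\lambda}.\tag{13}$$

We also have

$$q_jb_j-\frac{q_j^2}{2\lambda}\ge\Psi(b_j)-\frac{h_j^2}{2\lambda}.\tag{14}$$

Indeed, if $q_j=\lambda b_j-h_j$, the left side equals $\lambda b_j^2/2-h_j^2/(2\lambda)$. Otherwise $q_j=H\le\lambda b_j$, and the left side equals $\Psi(b_j)$.

Adding the inequalities in (13) and using (14) and (12), we get $\mu_{j+1}+\Psi(b_{j+1})\ge\sqrt\epsilon\,\xi_{j+1}$. This is the invariant for $j+1$.

*Step 4: the value.* We have $1-\nu_j\ge0$, $1+\ell_j>0$, and $(1+b_j)q_j\le(\lambda+H)b_j-h_j$. By the invariant, (11) is at least

$$1-\ell_j^2+(1+\ell_j)h_j+b_j\big[\rho^2-(1+\ell_j)(\lambda+H)\big].$$

The bracket tends uniformly to $\rho^2-\rho^3>0$. Since $\ell_j=\sqrt\epsilon\,\xi_j+O(\epsilon)$, the other terms sum to

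$$1+\epsilon+\epsilon\,(1/\rho-1)(1+\xi_j^2)+O(\epsilon^{3/2}),$$

which is at least $1+\epsilon$ for large $n$. No estimate depends on $\alpha$ or $\beta$. Letting $\rho\to1$ proves the lemma. □

## References

Ai, J., Gerke, S., Gutin, G., Yeo, A., and Zhou, Y. (2024). Bounds on maximum weight directed cut. *SIAM Journal on Discrete Mathematics*, 38. arXiv:2304.10202.

Alon, N., Bollobás, B., Gyárfás, A., Lehel, J., and Scott, A. (2007). Maximum directed cuts in acyclic digraphs. *Journal of Graph Theory*, 55(1):1–13.

Belobaba, P. P. and Weatherford, L. R. (1996). Comparing decision rules that incorporate customer diversion in perishable asset revenue management situations. *Decision Sciences*, 27(2):343–363.

Berbeglia, G. and Joret, G. (2020). Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica*, 82:681–720.

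Brumelle, S. L. and McGill, J. I. (1993). Airline seat allocation with multiple nested fare classes. *Operations Research*, 41(1):127–137.

Carlen, E. A. and Loss, M. (1993). Sharp constant in Nash's inequality. *International Mathematics Research Notices*, 1993(7):213–215.

Cohn, H. and Elkies, N. (2003). New upper bounds on sphere packings I. *Annals of Mathematics*, 157(2):689–714.

Cooper, W. L. (2002). Asymptotic behavior of an allocation policy for revenue management. *Operations Research*, 50(4):720–727.

Curry, R. E. (1990). Optimal airline seat allocation with fare classes nested by origins and destinations. *Transportation Science*, 24(3):193–204.

Feldman, J., Paul, A., and Topaloglu, H. (2019). Assortment optimization with small consideration sets. *Operations Research*, 67(5):1283–1299.

Gallego, G. and Berbeglia, G. (2021). The limits of personalization in assortment optimization. arXiv:2109.14861.

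Gallego, G., Li, L., and Ratliff, R. (2009). Choice-based EMSR methods for single-leg revenue management with demand dependencies. *Journal of Revenue and Pricing Management*, 8(2/3):207–240.

Klazar, M. (n.d.). Comments on a result of Trotter and Winkler in combinatorial probability. Extended abstract, Charles University. kam.mff.cuni.cz/~klazar/commtw.pdf.

Nip, K., Wang, Z., and Wang, Z. (2021). Assortment optimization under a single transition choice model. *Production and Operations Management*, 30. arXiv:1702.03700.

Pun, C. S., Klabjan, D., Karaesmen, F., and Shebalov, S. (2016). Itinerary-based nesting control with upsell. *Journal of Revenue and Pricing Management*, 15. Statements and numbering cited here refer to the manuscript version.

Trotter, W. T. and Winkler, P. (1998). Ramsey theory and sequences of random variables. *Combinatorics, Probability and Computing*, 7:221–238.
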